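# A Short Proof of a Corrected Chain Criterion for Rewriting with Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramlich and Schernhammer characterize termination of rewriting with forbidden patterns by the absence of infinite minimal chains of contextual dependency pairs. We give a short proof of this criterion, after a correction to the definition of chains: the terms that carry the auxiliary token must be exempt from the tests for allowed positions and for minimality. A three-rule example shows that the criterion is false without these exemptions. The proof views all four kinds of contextual dependency pairs as instances of one scheme, so that an infinite minimal chain results from repeating a single greedy step. It uses the original set of pairs and covers all forbidden patterns, including the $a$-patterns that the original treatment leaves out.

## 1 Introduction and Overview

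Forbidden patterns [4] restrict term rewriting by blocking positions according to the shape of the surrounding term. Context-sensitive, innermost and outermost rewriting are special cases. In [6], Gramlich and Schernhammer adapt the dependency pair method [2] to patterns with the flags $h$ and $b$. Their main theorem [6, Theorem 1] is a *chain criterion*: the restricted rewrite relation terminates if and only if there is no infinite minimal chain of *contextual dependency pairs*.

The proof in [6] first builds an infinite reduction, selecting after each of its main steps $l\sigma\to r\sigma$ a minimal non-terminating subterm of $r\sigma$. It then translates these steps into sequences of pairs. If the selected subterm lies in the substitution part, an inner construction introduces a token, moves it down to that subterm and removes it again, and shows along the way that the required pairs exist.

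We make the selection in $r$ instead of $r\sigma$, and we treat $T(f(\vec x))\to f(\vec x)$, where $T$ is the token, as one more rule. All pairs then have the same form: apply a rule and put a marker on one position of its right-hand side. The chain is obtained by always choosing a deepest such position that is non-terminating in its context. This needs neither a translation phase nor an inner construction, and minimality holds by the choice itself. The side conditions on the pairs are checked once, at the end.

The statement needs one correction. With the definition of chains exactly as printed in [6], the "if" direction is false (Example 1), because two conditions meant for real rewrite steps also apply while the token is moving. We lift these two conditions for terms that contain the token. The sequences constructed in the proof in [6] are chains in this corrected sense. For this notion we prove both directions, including minimality, with the pairs of [6] and without restrictions on the rules or the patterns.

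## 2 Preliminaries

We use the standard notation of term rewriting [3]. Throughout, $\mathcal R$ is a TRS over a signature $\mathcal F$. As usual, a left-hand side is not a variable and contains all variables of its right-hand side. We write $\mathcal D$ for the set of defined symbols and $\mathcal H$ for the set of symbols that occur in right-hand sides. Positions are compared by the prefix order $\le$. The words *above* and *below* are meant strictly, and the *children* of $p$ are the positions $p.i$. A rule *overlaps* a term $w$ at a non-variable position $k$ if its left-hand side, renamed apart, unifies with $w|_k$.

A *forbidden pattern* $\langle w,o,\lambda\rangle$ consists of a term $w$ over $\mathcal F$, a position $o$ of $w$ and a flag $\lambda\in\{h,b,a\}$. Whenever $t|_m$ is an instance of $w$, the pattern *forbids* in $t$

- the position $m.o$, if $\lambda=h$,
- all positions below $m.o$, if $\lambda=b$,
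- all positions above $m.o$, if $\lambda=a$.

We fix a set $\Pi$ of patterns. A position is *allowed* if no pattern of $\Pi$ forbids it, and $\to_\Pi$ denotes rewriting at allowed positions. Termination always refers to $\to_\Pi$. Since a match survives instantiation and embedding in a context, we have:

**(E)** A pattern that forbids $q$ in $r$ also forbids $p.q$ in $C[r\sigma]_p$. In particular, if $t\to_\Pi t'$ at or below $p$, then $t|_p\to_\Pi t'|_p$.

## 3 Contextual Dependency Pairs

We recall the notions of [6], beginning with a short name for non-termination of a subterm in its context [6, Definition 1].

**Definition 1 (live position).** A position $p$ is *live* in $t$ if some infinite $\Pi$-reduction from $t$ has no step above $p$ and infinitely many steps at or below $p$. Such a reduction is a *witness* for $p$.

A witness for $p$ is also one for every prefix of $p$. So some position below $p$ is live if and only if some child of $p$ is live. By (E), the subterm at a live position is non-terminating, and in particular is not a variable.

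**Definition 2 (stable pattern).** A pattern $\langle w,o,\lambda\rangle\in\Pi$ is *stable* if $\lambda\in\{h,b\}$, the term $w$ is linear, no rule overlaps $w$ at a position parallel to $o$, and, in case $\lambda=h$, no rule overlaps $w$ below $o$.

The *markers* are a fresh unary symbol $T$, the *token*, and a fresh *marked* copy $f^\#$ of each $f\in\mathcal F$. For $t=f(t_1,\dots,t_n)$ let $t^\#=f^\#(t_1,\dots,t_n)$. A pair $s\to t\,[c]$ of [6] acts as the rewrite rule $s\to c[t]$, and we write it in that form.

**Definition 3 (contextual dependency pairs [6]).** The set $CDP(\mathcal R)$ consists of the following rules, where $l\to r\in\mathcal R$ and $\vec x=x_1,\dots,x_n$ are distinct variables.

$$
\begin{array}{lll}
DP_c: & l^\#\to r[(r|_q)^\#]_q & \text{if } root(r|_q)\in\mathcal D \text{ and no stable pattern forbids } q \text{ in } r,\\
V_c: & l^\#\to r[T(x)]_q & \text{if } r|_q \text{ is the variable } x,\\
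A_c: & T(f(\vec x))\to f^\#(\vec x) & \text{if } f\in\mathcal D\cap\mathcal H,\\
S_c: & T(f(\vec x))\to f(x_1,\dots,T(x_i),\dots,x_n) & \text{if } f\in\mathcal H \text{ and } 1\le i\le n.
\end{array}
$$

The rules of $A_c$ and $S_c$ are the *activation* and *shift* pairs, respectively.

Apart from their side conditions, the four families follow one scheme. Call

$$l^\#\to r\quad(l\to r\in\mathcal R)\qquad\text{and}\qquad T(f(\vec x))\to f(\vec x)\quad(f\in\mathcal F)$$

the *release rules*. For $q\in Pos(r)$, let $r\langle q\rangle$ be $r$ with a marker put at $q$: a variable $x$ at $q$ becomes $T(x)$, and a symbol $f$ at $q$ becomes $f^\#$. A *candidate* is a rule

$$\ell\to r\langle q\rangle,\qquad\text{where } \ell\to r \text{ is a release rule and } q\in Pos(r).$$

Every pair in $CDP(\mathcal R)$ is a candidate. Conversely, a candidate belongs to $CDP(\mathcal R)$ if it satisfies the following two conditions.

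**(a)** If $r|_q$ is not a variable, then its root is in $\mathcal D$ and no stable pattern forbids $q$ in $r$.

**(b)** If $\ell=T(f(\vec x))$, then $f\in\mathcal H$.

A *state* is a term with exactly one occurrence of a marker, whose position is the *focus*. It is a *token state* if the marker is $T$, and a *marked state* otherwise. Its *erasure* is obtained by replacing $T(t)$ by $t$, or $f^\#$ by $f$. When we call a position of a state allowed or live, we mean this position of its erasure.

**Definition 4 (chain).** Let $\mathcal P$ be a set of candidates. A *$\mathcal P$-chain* is a $(\mathcal P\cup\mathcal R)$-reduction of states that begins with a $\mathcal P$-step at the root and satisfies:

**(C1)** $\mathcal R$-steps are taken only from marked states, and only below or parallel to the focus.

**(C2)** Every step from a marked state is at an allowed position.

The chain is *infinite* if it has infinitely many $\mathcal P$-steps. It is *minimal* if it also satisfies:

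**(M)** In no marked state is a position below the focus live.

The problem $(CDP(\mathcal R),\mathcal R,\Pi,T)$ is *finite* if there is no infinite minimal $CDP(\mathcal R)$-chain.

Every $\mathcal P$-step takes place at the focus. Under erasure, a step from a marked state becomes a $\Pi$-step at the same position, and a step from a token state becomes an equality.

In [6, Definition 5] a chain is presented as the list of pairs used in such a reduction, renamed apart so that one substitution serves for all of them. Minimality is tested there only at the states produced by pairs. Neither point affects the criterion, since we obtain (M) at all marked states in one direction and do not use it in the other. The difference that matters is that [6] also imposes (C2) and (M) on token states. The next example shows that this cannot be kept.

**Example 1.** Let $\mathcal R$ consist of the rules

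$$\mathsf a\to\mathsf f(\mathsf e(\mathsf a)),\qquad \mathsf f(x)\to\mathsf g(x,\mathsf c),\qquad \mathsf c\to\mathsf d,$$

and let $\Pi=\{\langle\mathsf f(x),1,\lambda\rangle,\ \langle\mathsf g(x,\mathsf c),1,\lambda\rangle\mid\lambda\in\{h,b\}\}$. Thus the argument of $\mathsf f$ is frozen, and so is the first argument of $\mathsf g$ as long as the second is $\mathsf c$. The reduction

$$\mathsf a\to_\Pi\mathsf f(\mathsf e(\mathsf a))\to_\Pi\mathsf g(\mathsf e(\mathsf a),\mathsf c)\to_\Pi\mathsf g(\mathsf e(\mathsf a),\mathsf d)$$

can be repeated inside $\mathsf g(\mathsf e(\Box),\mathsf d)$, so $\mathcal R$ is not $\Pi$-terminating. As $\langle\mathsf f(x),1,b\rangle$ is stable, the only pairs with a marked left-hand side are

$$\mathsf a^\#\to\mathsf f^\#(\mathsf e(\mathsf a)),\qquad \mathsf f^\#(x)\to\mathsf g(T(x),\mathsf c),\qquad \mathsf f^\#(x)\to\mathsf g(x,\mathsf c^\#).$$

Consider any infinite $CDP(\mathcal R)$-chain. It avoids the third pair, which no pair can follow. Its $\mathcal R$-steps cannot change the subterm at the focus. The second pair and the shift pairs shrink the erasure of that subterm, while activations preserve it and cannot follow one another. Hence the chain uses the first pair. Up to a surrounding context and steps within that context, it must then continue as follows:

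$$\mathsf a^\#\to\mathsf f^\#(\mathsf e(\mathsf a))\to\mathsf g(T(\mathsf e(\mathsf a)),\mathsf c)\to\mathsf g(\mathsf e(T(\mathsf a)),\mathsf c)\to\mathsf g(\mathsf e(\mathsf a^\#),\mathsf c).$$

Both the shift and the activation happen at forbidden positions. Moreover, in the third state the position of $\mathsf a$ is below the focus and is live, as witnessed by the erasure of the rest of the chain. So each of the following requirements would by itself make the problem finite, although $\mathcal R$ is not $\Pi$-terminating: (C2) for shifts, (C2) for activations, and (M) for token states.

## 4 The Chain Criterion

Call a state *good* if its focus is live and, in case the state is marked, no child of the focus is live. The whole construction of chains is contained in the following lemma.

**Lemma 1 (greedy step).** Every good state admits finitely many $\mathcal R$-steps followed by one candidate step, such that (C1) and (C2) hold and all states reached are good.

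*Proof.* Let $p$ be the focus. We first remove the marker with a release rule $\ell\to r$, reaching a term $t'$ in which $p$ is live.

In a token state the argument of $T$ is not a variable. So a release rule applies at once, and it yields the erasure of the state.

In a marked state, take a witness for $p$. It has a step at $p$. Otherwise infinitely many of its steps would lie in one of the finitely many arguments of the symbol at $p$, and a child of $p$ would be live. Perform the steps that precede the first step at $p$ as $\mathcal R$-steps, and perform that step with the corresponding release rule. The rest of the witness shows that $p$ stays live. No child of $p$ becomes live during the $\mathcal R$-steps, because these steps could be prefixed to its witness.

Now choose a maximal $q\in Pos(r)$ such that $p.q$ is live in $t'$. This is possible because $p$ is live. Apply $\ell\to r\langle q\rangle$ in place of $\ell\to r$. The resulting state has erasure $t'$ and the live focus $p.q$. If it is marked, then $r|_q$ is not a variable. In that case every child $p.q.i$ has $q.i\in Pos(r)$, and is not live by the choice of $q$. ∎

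For the side conditions (a) and (b) we need two properties that are preserved by rewriting. Neither involves markers or chains.

**Lemma 2.** Let $t\to_\Pi t'$ at a position $n\not\le p$. If a stable pattern forbids $p$ in $t$, then it forbids $p$ in $t'$.

*Proof.* Let $\langle w,o,\lambda\rangle$ forbid $p$ by a match at $m$, so that $m.o\le p$. It suffices to show that $w$ matches $t'|_m$. This is clear if $n$ is parallel to $m$. Otherwise, since $n\not\le m.o$, we have $n=m.k$ with $k$ parallel to or below $o$. For $\lambda=b$ only the first case is possible, because $n$ is allowed. By stability no rule overlaps $w$ at $k$, so the step lies inside the instance of a variable of $w$. As $w$ is linear, it still matches. ∎

Call a term over $\mathcal F$ *tame* if each of its non-terminating proper subterms has its root in $\mathcal H$.

**Lemma 3.** If $t$ is tame and $t\to_\Pi t'$, then $t'$ is tame.

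*Proof.* Let the step use $l\to r$ at $n$, and let $t'|_p$ be non-terminating with $p\ne\epsilon$. If $p<n$, then $t|_p$ has the same root and is non-terminating by (E), so this root is in $\mathcal H$. If $p=n.q$ for a non-variable position $q$ of $r$, then the root is in $\mathcal H$ by definition. Otherwise $p$ is parallel to $n$ or lies in the instance of a variable of $r$. Then $t'|_p$ is itself a proper subterm of the tame term $t$. ∎

**Theorem 1.** Let $\mathcal R$ be a TRS and let $\Pi$ be any set of forbidden patterns. Then $\mathcal R$ is $\Pi$-terminating if and only if $(CDP(\mathcal R),\mathcal R,\Pi,T)$ is finite in the sense of Definition 4.

*Proof.* IF: Suppose that $\mathcal R$ is not $\Pi$-terminating, and let $s$ be a non-terminating term of least size. All proper subterms of $s$ terminate, so $s$ is tame and $s^\#$ is good. Iterate Lemma 1 from $s^\#$ and discard the $\mathcal R$-steps before the first candidate step. This gives an infinite minimal chain of candidates in which every focus is live. The erasures of its states are $\Pi$-reducts of $s$, and hence are tame by Lemma 3. It remains to check (a) and (b) for each candidate $\ell\to r\langle q\rangle$ that the chain applies, say at position $p$.

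(a) Suppose that $r|_q$ is not a variable, so that the resulting state is marked and has focus $p.q$. After erasure, the chain continues with steps below or parallel to $p.q$, followed by a $\Pi$-step at $p.q$. So the symbol at $p.q$ is defined, and by Lemma 2 no stable pattern forbids $p.q$ in the erasure of that state. By (E), no stable pattern forbids $q$ in $r$.

(b) Suppose that the candidate is applied to $T(v)$. Then $v$ is non-terminating, because the focus is live. The preceding step produced $T(v)$ as an instance of $T(x)$, where $x$ is a variable of its left-hand side. So $v$ is a proper subterm of the erasure of the preceding state. That erasure is tame, and thus $root(v)\in\mathcal H$.

ONLY IF: A step from a token state either removes the token or shrinks its argument. An infinite chain therefore has infinitely many steps from marked states, and its erasure is an infinite $\Pi$-reduction. ∎

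## 5 Conclusion and Related Work

We have proved the chain criterion for contextual dependency pairs, for patterns with all three flags, with token states exempt from (C2) and (M). The simplification comes from the common scheme for the four kinds of pairs, which reduces the construction to Lemma 1. Stability and the restriction to symbols of right-hand sides enter only afterwards, to show that the chain already built uses no pair outside $CDP(\mathcal R)$.

The closest earlier work is [6], and we know of no other proof of its criterion. Termination in a context, stability and the pairs themselves are due to Gramlich and Schernhammer. So are three ingredients that we have proved again above: the pigeonhole argument in Lemma 1, our Lemma 2, and the second half of (E). They correspond to Lemmas 1, 2 and 3 of [6]. Our Lemma 3 turns their reasoning about descendants into a one-step invariant, in the spirit of the hiding property for context-sensitive dependency pairs [1], where a descending auxiliary symbol is also used. Starting from a minimal non-terminating term goes back to Arts and Giesl [2]. Marking symbols in place within a complete right-hand side is also the basis of annotated dependency pairs [7].

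Forbidden patterns and contextual dependency pairs are treated further in [5, 8]. We have not examined the formulations given there, and our correction refers to [6] only. Finally, Definition 4 admits more chains than the printed definition. Processors that reject a sequence of pairs because the token reaches a forbidden position, as the simple context processor of [6] can, therefore have to be re-examined. We make no claim about them here.
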